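# Bayesian and Non-Bayesian Learning Coincide on Networks with Sublinear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a network of agents with dependent observations can learn about a parameter from $t$ rounds of data and $o(t)$ bits of communication, and we show that a non-Bayesian rule learns all of it. For any number of agents, any regular model whose density is locally bounded below, and any interactive protocol, the convolution and local asymptotic minimax theorems hold with the Fisher information replaced by a matrix $J$. This matrix is the covariance of the projection of the score onto sums of single-agent functions.

Under further conditions on the agents' private models, the distributed Bayes rule with modified local likelihoods satisfies a Bernstein–von Mises theorem with covariance $J^{-1}/t$ and has asymptotically exact coverage. It uses $O(\log^3t)$ bits and no model of the dependence. Its belief merges in total variation with the posterior of a Bayesian agent who knows the joint model, remembers every message, and hears any $o(t)$ additional bits. The linear threshold is sharp. Above it, we find the exact trade-off for Gaussian networks of any size at a point of independence.

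## 1. Introduction

Sensors that watch one phenomenon, or institutions that keep different records on the same individuals, each hold one coordinate of a common data stream. Bringing the coordinates together costs a number of bits proportional to the length of the stream. In non-Bayesian social learning the agents exchange beliefs instead. Each takes a weighted geometric mean of its neighbors' beliefs and multiplies by the likelihood of its newest observation (Nedić et al., 2017; Lalitha et al., 2018). A Bayesian would condition on everything it has heard, so the rule is usually defended by its simplicity or by behavioral axioms such as imperfect recall (Molavi et al., 2018).

Wu and Uribe (2025) brought this rule into classical asymptotic statistics. For independent agents, they prove a Bernstein–von Mises (BvM) theorem whose limiting precision is the average of the private Fisher informations. They ask how much communication a prescribed efficiency requires, suggest that there is a phase transition, and leave frequentist coverage open. Their bounds concern one rule, but the underlying question concerns all rules. *What can a network learn with limited communication, and how much of that is lost by not being Bayesian?*

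With independent agents, the score is a sum of private scores, and averaging can match a centralized estimator (Biau et al., 2016). Carpentiero et al. (2026) quantify the delay that remains for finitely many hypotheses. Bayesian agents with conditionally independent signals aggregate them optimally once their beliefs are common knowledge (Mossel et al., 2011). With dependent agents, some information lies in how the coordinates vary together, and no agent observes this.

In information theory, estimation from compressed dependent sources has been studied mainly for two terminals (Zhang and Berger, 1988; Ahlswede and Burnashev, 1990; Han and Amari, 1998). The closest result is that of Amari (1989). He finds the zero-rate Fisher information for two terminals with finite alphabets and permutation-invariant encoders, and the additive projection used below originates there. Shalaby and Papamarcou (1992) allow arbitrary zero-rate encoders, but they treat error exponents at fixed alternatives, which do not control the $t^{-1/2}$ scale.

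In communication complexity, the linear lower bound for the Gap-Hamming problem (Chakrabarti and Regev, 2012; Vidick, 2012) shows that one particular statistic of two parties is expensive to approximate. Hadar et al. (2019) prove a statistical version for the correlation of a binary or Gaussian pair. Sawettamalya and Yu (2026) treat sums of other two-party functions, using conditional variance as a measure of progress.

We answer the question for networks of any size and general sample spaces.

1. No protocol with $o(t)$ bits improves on the Gaussian experiment with information $J$ (Theorems 5 and 6). The bound is attained locally with $O(\log t)$ bits (Proposition 7).
2. A distributed Bayes rule attains the bound without knowing the parameter or the dependence, and its credible intervals have exact asymptotic coverage (Theorem 9).
3. *The belief produced by this rule is asymptotically the exact Bayesian posterior given any sublinear conversation that contains the rule's messages* (Theorem 10).

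To our knowledge, neither an efficiency bound of this generality nor the agreement in the third item was known. With three or more agents there is also a new effect: $J$ can be positive although no agent's marginal distribution depends on the parameter (Proposition 14).

| Notation | Meaning |
|---|---|
| $P_\theta,\ P_\theta^i$ | joint law of one round; private model of agent $i$ |
| $s,\ V$ | score and centralized Fisher information |
| $g,\ J$ | additive part of the score; network information |
| $Y,\ W_t^j$ | transcript; everything agent $j$ knows |
| $\Pi,\ P_t^j$ | prior; non-Bayesian belief of agent $j$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_{TV}$ | $L^2$ or operator norm; largest difference over events |

Section 2 defines the setting and Section 3 lists the assumptions. Section 4 gives the efficiency bound, Section 5 the BvM theorem, and Section 6 the merging theorem. Section 7 treats linear communication, Section 8 gives examples, and Section 9 concludes. Proofs are in the Appendix.

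## 2. Preliminaries

Let $X_k=(X_k^1,\dots,X_k^m)$, $k=1,\dots,t$, be i.i.d. on a product $\mathcal X=\prod_i\mathcal X^i$ of standard Borel spaces. Their law $P_\theta$ is indexed by an open set $\Theta\subseteq\mathbb R^p$. It has a jointly measurable density $p_\theta$ with respect to a product $\nu$ of $\sigma$-finite measures. Agent $i$ sees only $X^i_{1:t}$, and its private model is the marginal $P^i_\theta$. The numbers $m\ge2$ and $p$ are fixed. We write $P_0=P_{\theta_0}$, and expectations are under $P_0$ unless stated otherwise.

### 2.1 Distributed Bayesian Inference

Given doubly stochastic matrices $A_k$ and local log-likelihoods $\ell^j_\theta$, the distributed Bayes rule is
$$
p^j_{k+1}(\theta)\propto \exp\{\ell^j_\theta(X^j_{k+1})\}\prod_{i=1}^m p^i_k(\theta)^{[A_k]_{ij}},\tag{2.1}
$$
started from the prior density $\pi$. Wu and Uribe take $\ell_\theta^j=\log p^j_\theta$. We keep the rule and change $\ell^j_\theta$.

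### 2.2 Communication Protocols

The agents share a random variable $U$ that is independent of the data and contains all their random coins. They write bits on a public board. The next writer, and the decision to stop, are determined by $U$ and the board. Each bit is a function of $U$, the board and the writer's sample. The final content $Y$ of the board is the *transcript*, and the protocol has *budget* $b$ if at most $b$ bits are written. Communication over a graph is a special case.

For fixed $U$, the transcript takes at most $2^b$ values. Each event $\{Y=y\}$ is a product of $m$ sets, one for each agent's sample, because each written bit constrains only its writer. Section 4 uses only these two properties.

The *view* of agent $j$ is $W^j_t=(U,Y,X^j_{1:t})$. A square-integrable variable is *conditionally additive* if it has the form
$$
F=\sum_{i=1}^mF^i(U,Y,X^i_{1:t}).
$$
Every square-integrable function of a view has this form.

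### 2.3 Network Information

Let $s$ be the score at $\theta_0$ and let $V=P_0ss^T$. Define
$$
\mathcal H=\Big\{f\in L^2(P_0):\ f(x)=\sum_i f^i(x^i)\text{ a.s. for some measurable real }f^i\Big\}.
$$
The summands need not be integrable. Let $g$ be the coordinatewise orthogonal projection of $s$ onto the closure of $\mathcal H$. It has mean zero. The *network information* and the associated central sequence are
$$
J=P_0\,gg^T,\qquad G_t=t^{-1/2}\sum_{k=1}^tg(X_k).
$$

The private scores satisfy $s^i=E[s\mid X^i]=E[g\mid X^i]$. Hence the average private information $\bar V$, which is the limiting precision in Wu and Uribe (2025), satisfies $\bar V\preceq J\preceq V$. If the agents are independent for every $\theta$, then $J=V=m\bar V$.

## 3. Assumptions

The efficiency bound needs only the first assumption.

**Assumption 1 (Regularity).**

(a) The model is differentiable in quadratic mean at $\theta_0$.

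(b) There are product sets $B_1\subseteq B_2\subseteq\cdots$ with union $\mathcal X$ and $\nu(B_1)>0$ such that $\inf_{B_n}p_{\theta_0}>0$ for each $n$.

Part (b) holds for every positive continuous density on a product of open Euclidean sets, and for every positive mass function. Let $Q_n=\nu(\cdot\mid B_n)$. This is a product probability measure, and $P_0\ge\epsilon_nQ_n$ for some $\epsilon_n\in(0,1)$. Call a function *elementary* if, for some $n$ and $i$, it equals
$$
a(x^i)\,c(x^{-i})\,\frac{dQ_n}{dP_0}(x),\qquad |a|,|c|\le1,\quad Q_na=Q_nc=0.\tag{3.1}
$$
Here $x^{-i}$ collects the coordinates other than $x^i$. Elementary functions are bounded. Let $\mathcal E$ be their linear span.

**Lemma 1.** *Under Assumption 1(b), $\mathcal H=\mathcal E^\perp$. Thus $\mathcal H$ is closed and $\mathcal E$ is dense in $\mathcal H^\perp$.*

The remaining assumptions are used in Sections 5 and 6.

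**Assumption 2 (Graph).** The matrices $A_k$ are deterministic and doubly stochastic, may depend on the horizon $t$, and satisfy
$$
\Delta_t:=\max_j\sum_{k=1}^t\sum_{i=1}^m\Big|[A_k\cdots A_{t-1}]_{ij}-\frac1m\Big|=O(t^{1/3}).
$$

Let $A$ be a symmetric stochastic matrix with positive diagonal on a connected graph, and let $\delta<1$ be its second largest absolute eigenvalue. Then $\sum_i|[A^k]_{ij}-1/m|\le\sqrt m\,\delta^k$. So the assumption holds if $A_k=A$ in every round, or in every $\lceil t^{1/3}\rceil$-th round with $A_k=I$ otherwise.

It also holds for the *burst schedule*, which uses $A$ only in the last $\tau=\lceil\log t/(1-\delta)\rceil$ rounds. In that case $\Delta_t\le\sqrt m\,\{t\delta^\tau+(1-\delta)^{-1}\}=O(1)$.

**Assumption 3 (Prior).** The prior $\Pi$ has a Lebesgue density $\pi$ that is continuous and positive at $\theta_0$.

Fix a countable generating algebra on each $\mathcal X^i$. List the indicators of all their members, viewed as functions on $\mathcal X$, as $\phi_1,\phi_2,\dots$. Each of these *features* belongs to one agent. Their closed span $\mathcal H_2$ is the closure of $\sum_iL^2(P_0^i)$.

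**Assumption 4 (Private Models).**

(a) $\|p^i_\theta-p^i_{\theta_0}-(\theta-\theta_0)^Ts^ip^i_{\theta_0}\|_{L^1}=O(|\theta-\theta_0|^2)$ for each $i$.

(b) For each $\epsilon>0$ there is $d$ with $\inf_{|\theta-\theta_0|\ge\epsilon}\max_{q\le d}|P_\theta\phi_q-P_0\phi_q|>0$.

(c) $J$ is nonsingular and the coordinates of $g$ lie in $\mathcal H_2$.

Part (b) is a consistent testing condition on the agents collectively. No single agent has to identify $\theta$. The last requirement in (c) is often automatic.

**Lemma 2.** *We have $\mathcal H\subseteq\mathcal H_2$ if $m=2$, or if $P_0\ge\epsilon\bigotimes_iP_0^i$ for some $\epsilon>0$.*

The second case covers independent agents and finite alphabets with full support. Section 8.1 covers Gaussian models.

## 4. Efficiency Bound

The bound rests on an inequality for Gaussian vectors conditioned on a product set. We write $\mathsf I$ for mutual information in bits.

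**Lemma 3.** *Let $\Xi^1,\dots,\Xi^m$ be independent, and let $Z^i\sim N(0,I_N)$ be a function of $\Xi^i$. Let $Y$ be a discrete function of $(\Xi^1,\dots,\Xi^m)$ whose level sets are product sets. For $i<l$ put*
$$D_{il}=\big\langle Z^i-E[Z^i\mid Y],\ Z^l-E[Z^l\mid Y]\big\rangle .$$
*Let $F=\sum_iF^i(Y,\Xi^i)$ be square integrable. Then:*

*(a) the $D_{il}$ are orthogonal to each other and to $F$;*

*(b) $ED_{il}^2\ge N\,4^{-\{\mathsf I(Z^i;Y)+\mathsf I(Z^l;Y)\}/N}$;*

*(c) if $Y$ takes at most $2^b$ values, then $|E[F\langle Z^i,Z^l\rangle]|\le\sqrt{b\ln4}\,\|F\|$.*

For two parties and $F$ a function of one view, part (c) is the Fisher information bound of Hadar et al. (2019) at zero correlation. Our proof uses conditional covariances, in the spirit of Vidick (2012).

The next lemma carries the inequality to general laws by revealing publicly the rounds that do not come from a product component. Hadar et al. use common randomness for a related purpose.

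**Lemma 4.** *Let the $X_k$ be i.i.d. from any law $P\ge\epsilon Q$, where $Q$ is a product probability measure and $0<\epsilon<1$. Let $e=a(x^i)c(x^{-i})\,dQ/dP$ with $|a|,|c|\le1$ and $Qa=Qc=0$. For every protocol with budget $b$ and every conditionally additive $F$,*
$$
\Big|E_P\Big[F\sum_{k=1}^te(X_k)\Big]\Big|\le\frac{2\sqrt b}{\epsilon}\,(E_PF^2)^{1/2}.
$$

Cauchy–Schwarz alone would give a bound of order $\sqrt t$. By Lemma 1, this improvement reaches a dense set of non-additive directions.

Let $S_t=\sum_ks(X_k)$. The Fisher information of agent $j$'s view is $\mathcal I^j_t=\operatorname{Cov}(E[S_t\mid W_t^j])$.

**Theorem 5 (Information Inequality).** *Under Assumption 1 there is a function $\omega$, depending only on the model and $\theta_0$, with $\omega(R)\to0$ as $R\downarrow0$, such that every protocol with budget $b$ satisfies*
$$
\mathcal I^j_t\preceq t\,\{J+\omega(b/t)\,I_p\}\qquad\text{for all }t\text{ and }j.
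$$
*For finite alphabets one can take $\omega(R)=CR$ for a constant $C$.*

The next theorem controls the whole local experiment. Let $g_t$ be $g\,1\{|g|\le t^{1/4}\}$ minus its mean, and put
$$P'_{t,h}=(1+h^Tg_t/\sqrt t)\,P_0 .$$
For fixed $h$ and large $t$ this is a probability measure. It perturbs $P_0$ along the additive part of the score only.

An estimator is *regular* if $\sqrt t(\hat\theta_t-\theta_0)-h$ has the same limit law under $\theta_0+h/\sqrt t$ for every $h$.

**Theorem 6 (Convolution and Minimax Theorem).** *Let Assumption 1 hold, and consider protocols with budgets $b_t=o(t)$. For every $h$ and $j$,*
$$
\big\|\operatorname{Law}(W^j_t\mid P_{\theta_0+h/\sqrt t})-\operatorname{Law}(W^j_t\mid P'_{t,h})\big\|_{TV}\to0.\tag{4.1}
$$
*Let $\hat\theta_t$ be a function of $W^j_t$. If $J$ is singular, $\hat\theta_t$ is not regular. If $J$ is nonsingular, then:*

*(a) if $\hat\theta_t$ is regular, its limit law is the convolution of $N(0,J^{-1})$ with some probability measure;*

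*(b) for every loss $L\ge0$ with closed, convex, symmetric sublevel sets,*
$$
\sup_{H\text{ finite}}\ \liminf_{t\to\infty}\ \max_{h\in H}E_{\theta_0+h/\sqrt t}\,L\big(\sqrt t(\hat\theta_t-\theta_0)-h\big)\ge\int L\,dN(0,J^{-1}).
$$

The matrix $J$ cannot be lowered in any model.

**Proposition 7.** *Under Assumption 1 there is a protocol, depending on $\theta_0$, with budget $mp\lceil\log_22t\rceil$ and $\mathcal I^j_t/t\to J$. If $J$ is nonsingular, it yields a regular estimator with limit $N(0,J^{-1})$.*

In this protocol the agents announce their partial sums modulo $2t$, a device in the spirit of Körner and Marton (1979). This is why the summands in $\mathcal H$ need no moments.

## 5. Asymptotic Normality

We now attain the bound with a single rule of the form (2.1), which uses neither $\theta_0$ nor the joint model.

Put $d=\lceil\log\log t\rceil$, $T=(\phi_1,\dots,\phi_d)^T$ and $\mu(\theta)=P_\theta T$. The function $\mu$ is determined by the private models. Let $T^i$ be $T$ with the features not belonging to agent $i$ set to zero.

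The agents relay through the graph the feature values of the first $n=\lceil\log t\rceil$ rounds. They form the empirical covariance $\hat\Sigma$ of these values and set
$$
\Omega=(\hat\Sigma+d^{-1}I)^{-1},\qquad
\ell^i_\theta(x^i)=m\,\mu(\theta)^T\Omega\,T^i(x^i)-\tfrac12\mu(\theta)^T\Omega\,\mu(\theta).\tag{5.1}
$$
The average of the $\ell^i_\theta$ is a quasi-likelihood of the kind studied by Chernozhukov and Hong (2003), regularized in the manner of Carrasco and Florens (2000). What matters here is that it accounts for dependence through $\Omega$ and still splits across agents.

By induction, (2.1) gives
$$
p^j_k(\theta)\propto\pi(\theta)\exp\Big\{\mu(\theta)^T\Omega\chi^j_k-\frac k2\mu(\theta)^T\Omega\mu(\theta)\Big\},\qquad
\chi^j_{k+1}=mT^j(X^j_{k+1})+\sum_i[A_k]_{ij}\chi^i_k,\tag{5.2}
$$
with $\chi_0^j=0$. The recursion for $\chi$ does not involve $\Omega$, so it can start immediately. Whenever $A_k\ne I$, each $\chi_k^i$ is rounded down to a multiple of $1/t$ before it is sent. Let $P_t^j$ be the resulting belief.

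The entries of $\chi^i_k$ lie in $[0,mt]$, so a round of communication costs $O(d\log t)$ bits. The burst schedule therefore uses $O(\log^2t\,\log\log t)$ bits in total.

Write $\dot\mu=P_0\,Ts^T$ and $\xi=\sqrt t\,(\chi^j_t/t-\mu(\theta_0))$.

**Lemma 8.** *Under Assumptions 1, 2 and 4:*

*(a) $\hat J_t:=\dot\mu^T\Omega\dot\mu=J+o_P(1)$ and $\hat G_t:=\dot\mu^T\Omega\xi=G_t+o_P(1)$;*

*(b) there are $d_0$ and $c_0>0$ such that $\max_{q\le d_0}|P_\theta\phi_q-P_0\phi_q|\ge c_0\min(|\theta-\theta_0|,1)$ for all $\theta$.*

**Theorem 9 (Efficient BvM).** *Under Assumptions 1–4, for every agent $j$,*
$$
\big\|P^j_t-N\big(\theta_0+J^{-1}G_t/\sqrt t,\ J^{-1}/t\big)\big\|_{TV}\xrightarrow{P_0}0.
$$
*The coordinatewise median of $P_t^j$ is regular with limit $N(0,J^{-1})$. For $v\ne0$, the equal-tailed $1-\alpha$ credible interval for $v^T\theta$ has coverage tending to $1-\alpha$ under $\theta_0+h/\sqrt t$, for every $h$.*

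These intervals are also asymptotically as short as possible. Theorem 6(b), with $L(z)=1\{|v^Tz|>r\}$, shows that no sublinear protocol gives this coverage with a smaller limiting value of $\sqrt t$ times the length.

## 6. Merging of Bayesian and Non-Bayesian Beliefs

Consider an agent who knows the joint model and the protocol, keeps its entire sample, and hears every message sent anywhere in the network. Its belief is the exact posterior $\Pi(\cdot\mid W^j_t)$. The other agents may send it anything else they wish, provided the total is sublinear.

**Theorem 10 (Merging).** *Let Assumptions 1–4 hold. Consider any protocols with budgets $b_t=o(t)$ for which $(\chi_t^j,\hat\Sigma)$ is a function of $W_t^j$. Then*
$$
\big\|\Pi(\cdot\mid W^j_t)-P^j_t\big\|_{TV}\xrightarrow{P_0}0 .
$$

The hypothesis holds for the burst schedule followed by any interactive conversation of $o(t)$ bits. Thus perfect recall, Bayesian reasoning about the messages, knowledge of the dependence, and, say, $t/\log t$ further bits together leave the belief asymptotically unchanged.

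The theorem does not require the conversation to be sufficient for the data. When $J\ne V$, the centralized posterior is strictly more precise in some direction, but no sublinear conversation can extract the additional information.

## 7. Extension to Linear Communication

If $J=V$, Proposition 7 gives centralized efficiency with $O(\log t)$ bits. Otherwise the information stays at $J$ over the whole range from $O(\log t)$ to $o(t)$ bits, and it rises as soon as the budget is linear.

**Proposition 11.** *Let Assumption 1 hold and let $v^TJv<v^TVv$. There is $c>0$ such that, for every $R\in(0,1]$, some protocols with budgets $Rt$ satisfy*
$$\liminf_t\ v^T\mathcal I^j_tv/t\ge v^TJv+cR.$$

For finite alphabets, this and Theorem 5 show that the gain at rate $R$ has exact order $R$. For Gaussian networks at a point of independence we obtain the whole trade-off, with a separate rate for each agent.

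**Theorem 12.** *Let $P_\theta=N(\eta(\theta),\Gamma(\theta))$ on $\mathbb R^m$, with $\eta,\Gamma$ continuously differentiable and $\Gamma(\theta_0)=I_m$. Put $\gamma_{il}=\nabla\Gamma_{il}(\theta_0)$. If each agent $i$ writes at most $tR_i$ bits in expectation under $P_0$, then*
$$
\frac{\mathcal I^j_t}{t}\preceq J+\sum_{i<l}\big(1-4^{-R_i-R_l}\big)\gamma_{il}\gamma_{il}^T .
$$
*The right side is the limit of $\mathcal I_t^j/t$ for protocols in which agent $i$ writes $tR_i+O(\log t)$ bits in expectation.*

## 8. Illustrative Examples

### 8.1 Gaussian Sensors and Distributed Detection

**Proposition 13.** *Let $P_\theta=N(\eta(\theta),\Gamma(\theta))$ with scalar $\theta$, continuously differentiable $\eta,\Gamma$, and $\Gamma\succ0$. Let $\dot\sigma$ be the diagonal of $\dot\Gamma$, and let $\circ$ denote the entrywise product. Then $g\in\mathcal H_2$ and*
$$
J=\dot\eta^T\Gamma^{-1}\dot\eta+\tfrac12\,\dot\sigma^T(\Gamma\circ\Gamma)^{-1}\dot\sigma .
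$$

In location models $J=V$, but the modified likelihoods can matter greatly. Let two sensors have means $(\theta,0)$, unit variances and correlation $\rho$. The unmodified rule ignores the second sensor and reports variance $2/t$. Rule (5.1) reports and attains $(1-\rho^2)/t$.

For a common random signal of unknown power, $\eta=0$ and $\Gamma=I+\theta\mathbf 1\mathbf 1^T$. Then
$$
V=\frac{m^2}{2(1+m\theta)^2},\qquad J=\frac{m}{2(1+2\theta+m\theta^2)}.
$$
As the signal becomes weak, every sublinear protocol loses a factor tending to $m$. At $\theta=0$, Theorem 12 gives the optimal information at $R$ bits per sensor per round as $m/2+\binom m2(1-16^{-R})$.

### 8.2 Distributed Logistic Regression

Let one agent hold covariates $x\in\mathbb R^p$, with known law and finite second moments. Let another hold labels $y\sim\mathrm{Ber}(\sigma(\theta^Tx))$, where $\sigma$ is the logistic function.

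The space $\mathcal H$ is the orthogonal sum of the square-integrable functions of $x$ and the multiples of $y-\sigma(\theta_0^Tx)$. Projecting $s=x\{y-\sigma(\theta_0^Tx)\}$ gives
$$
J=\frac{E[wx]\,E[wx]^T}{E[w]},\qquad w=\sigma'(\theta_0^Tx).
$$
This matrix has rank at most one. For $p\ge2$, no regular estimator exists with $o(t)$ bits.

### 8.3 The Role of the Assumptions

For two agents, Lemma 2 shows that $J=0$ whenever the marginals do not depend on $\theta$. This fails for three agents.

**Proposition 14.** *There is a model on $\mathbb R^3$, indexed by $\theta\in(0,1)$ and satisfying Assumption 1 everywhere, whose three marginals do not depend on $\theta$ and for which $J\ge4/13$.*

The construction uses the fact that the mean of a sum of three non-integrable variables can depend on their coupling (Simons, 1977; Puccetti et al., 2019). It shows that Theorem 6 would be false with the usual sum space $\mathcal H_2$ (Bickel et al., 1991) in place of $\mathcal H$.

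Assumption 1(b) cannot be dropped for arbitrary joint laws. Let $X^1$ be uniform on $\mathbb R/\mathbb Z$ and let $X^2=X^1+\sqrt2B$, with $B\sim\mathrm{Ber}(\theta)$ independent of $X^1$. Since $B$ is independent of each coordinate, $J=0$. Yet $\sum_kX_k^2-\sum_kX^1_k=\sqrt2\sum_kB_k$ modulo one, and the possible values are separated by order $1/t$. So $O(\log t)$ bits reveal the sufficient statistic.

## 9. Discussion and Future Directions

Over all protocols, the trade-off between efficiency and communication is flat from logarithmic to sublinear budgets, and the transition occurs at a linear number of bits. From polylogarithmic budgets up to that transition, geometric averaging of suitable beliefs is efficient, calibrated and asymptotically Bayesian.

The results are for fixed $m$ and $p$, and the rule uses the horizon $t$. The sequences $d$ and $n$ were chosen to keep the proofs short, and finite-sample tuning remains to be studied. When $g\notin\mathcal H_2$, we have shown that the bound is attained locally, but have not given a rule that attains it at all parameters simultaneously. Densities with zeros, and the exact trade-off at linear rates for general networks, are not treated here.

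## References

R. Ahlswede and M. V. Burnashev. On minimax estimation in the presence of side information about remote data. *Ann. Statist.*, 18:141–171, 1990.

S. Amari. Fisher information under restriction of Shannon information in multi-terminal situations. *Ann. Inst. Statist. Math.*, 41:623–648, 1989.

G. Biau, K. Bleakley, and B. Cadre. The statistical performance of collaborative inference. *J. Mach. Learn. Res.*, 17, 2016.

P. J. Bickel, Y. Ritov, and J. A. Wellner. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.*, 19:1316–1346, 1991.

M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed. A fundamental limit in decentralized decision-making. arXiv:2609.07479, 2026.

M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 16:797–834, 2000.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 41:1299–1317, 2012.

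V. Chernozhukov and H. Hong. An MCMC approach to classical estimation. *J. Econometrics*, 115:293–346, 2003.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.

T. S. Han and S. Amari. Statistical inference under multiterminal data compression. *IEEE Trans. Inform. Theory*, 44:2300–2324, 1998.

J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inform. Theory*, 25:219–221, 1979.

A. Lalitha, T. Javidi, and A. D. Sarwate. Social learning and distributed hypothesis testing. *IEEE Trans. Inform. Theory*, 64:6161–6179, 2018.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory*, 64:6967–6978, 2018.

P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie. A theory of non-Bayesian social learning. *Econometrica*, 86:445–490, 2018.

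E. Mossel, A. Sly, and O. Tamuz. From agreement to asymptotic learning. arXiv:1105.4765, 2011.

A. Nedić, A. Olshevsky, and C. A. Uribe. Fast convergence rates for distributed non-Bayesian learning. *IEEE Trans. Automat. Control*, 62:5538–5553, 2017.

G. Puccetti, P. Rigo, B. Wang, and R. Wang. Centers of probability measures without the mean. *J. Theoret. Probab.*, 32:1482–1501, 2019.

P. Sawettamalya and H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396, 2026.

H. Shalaby and A. Papamarcou. Multiterminal detection with zero-rate data compression. *IEEE Trans. Inform. Theory*, 38:254–267, 1992.

G. Simons. An unexpected expectation. *Ann. Probab.*, 5:157–158, 1977.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago J. Theoret. Comput. Sci.*, 2012.

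B. Wu and C. A. Uribe. Frequentist guarantees of distributed (non)-Bayesian inference. *J. Mach. Learn. Res.*, 26, 2025. arXiv:2311.08214.

Z. Zhang and T. Berger. Estimation via compressed information. *IEEE Trans. Inform. Theory*, 34:198–211, 1988.

## Appendix A. Proofs

We repeatedly use a consequence of Fubini's theorem: if $\sum_if^i(x^i)$ is square integrable under a product probability measure, then so is each $f^i$.

### A.1 Proofs of Results in Section 3

**Proof of Lemma 1.** Let $f\in L^2(P_0)$. Then $f\in L^2(Q_n)$, and its $P_0$-inner product with (3.1) is $Q_n[fac]$.

In the Hoeffding decomposition of $L^2(Q_n)$, the products $a(x^i)c(x^{-i})$ span a dense subspace of the components of order at least two that involve $i$. Hence $f\perp\mathcal E$ if and only if $f$ is additive $Q_n$-a.s. for every $n$. In particular $\mathcal H\subseteq\mathcal E^\perp$.

Conversely, suppose $f=\sum_if_n^i$ a.e. on each $B_n$. Define
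$$f^i(x^i)=\int f(x^i,y^{-i})\,Q_1^{-i}(dy^{-i}).$$
On $B_n$ this equals $f^i_n(x^i)+\sum_{l\ne i}Q_1f^l_n$ almost everywhere. So $\sum_if^i=f+(m-1)Q_1f$ a.e. on every $B_n$, and $f\in\mathcal H$. ∎

**Proof of Lemma 2.** Let $m=2$, and let $[\cdot]_n$ denote clipping to $[-n,n]$. Clipping is odd and 1-Lipschitz, so $|[f^1]_n+[f^2]_n|\le|f^1+f^2|$. By dominated convergence, $[f^1]_n+[f^2]_n\to f$ in $L^2(P_0)$.

In the second case $f\in L^2(\bigotimes_iP^i_0)$, so each $f^i\in L^2(P_0^i)$. ∎

### A.2 Proofs of Results in Section 4

**Proof of Lemma 3.** Conditioning a product measure on a product set gives a product measure, so the $\Xi^i$ are independent given $Y$.

(a) Consider $D_{il}F^{i'}$, or $D_{il}D_{i'l'}$ with $\{i,l\}\ne\{i',l'\}$. In either product some block enters only through one centered linear factor. The conditional expectation given $Y$ is therefore zero.

(b) Let $C^i=\operatorname{Cov}(Z^i\mid Y)$. The eigenvalues of $C^iC^l$ are nonnegative, so the inequality of arithmetic and geometric means gives
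$$
E[D_{il}^2\mid Y]=\operatorname{tr}(C^iC^l)\ge N(\det C^i\det C^l)^{1/N}.
$$
Gaussian laws maximize entropy for a given covariance, so $E\log_2\det C^i\ge-2\,\mathsf I(Z^i;Y)$. Jensen's inequality gives (b).

(c) The variable $H=\langle Z^i,Z^l\rangle-D_{il}$ has the same form as $F$, so it is orthogonal to $D_{il}$. By independence,
$$\mathsf I(Z^i;Y)+\mathsf I(Z^l;Y)\le\mathsf I(Z^i,Z^l;Y)\le b.$$
Hence $EH^2=N-ED_{il}^2\le N(1-4^{-b/N})\le b\ln4$. Finally, $E[F\langle Z^i,Z^l\rangle]=E[FH]$ by (a), and Cauchy–Schwarz finishes the proof. ∎

**Proof of Lemma 4.** Generate the rounds independently as follows. Draw independent $\zeta_k\sim\mathrm{Ber}(\epsilon)$ and $Z_k,Z_k'\sim N(0,1)$.

- If $\zeta_k=0$, draw $X_k$ from $(P-\epsilon Q)/(1-\epsilon)$.
- If $\zeta_k=1$, draw $X^i_k$ from $(1+a\operatorname{sgn}Z_k)Q^i$ and, independently, $X_k^{-i}$ from $(1+c\operatorname{sgn}Z'_k)Q^{-i}$.

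Then $X_k\sim P$. With $\kappa=(E|Z_1|)^2>0.6$, every bounded $f$ satisfies $E[\zeta_kZ_kZ_k'f(X_k)]=\kappa\epsilon\,Q[acf]$. Thus $E[\zeta_kZ_kZ'_k\mid X_k]=\kappa\epsilon\,e(X_k)$. Since $F$ is a function of $U$ and the data,
$$
E\Big[F\sum_ke(X_k)\Big]=\frac1{\kappa\epsilon}E\Big[F\sum_{k:\zeta_k=1}Z_kZ'_k\Big].
$$

Condition on $U$, on all the $\zeta_k$, and on the $X_k$ with $\zeta_k=0$. The two blocks $(Z_k,X^i_k)_{\zeta_k=1}$ and $(Z'_k,X^{-i}_k)_{\zeta_k=1}$ are independent. The level sets of $Y$ are product sets in these blocks, and $F$ is additive in them given $Y$.

Apply Lemma 3(c) conditionally, and then Jensen's inequality. The display is at most $\sqrt{b\ln4}\,(E_PF^2)^{1/2}/(\kappa\epsilon)$ in absolute value, and $\sqrt{\ln 4}/\kappa<2$. ∎

For each $e\in\mathcal E$, fix a representation $e=\sum_q\alpha_qe_q$ with $e_q$ elementary at level $n_q$, and set $K(e)=\sum_q2|\alpha_q|/\epsilon_{n_q}$.

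**Proof of Theorem 5.** Let $\mathsf P$ be the orthogonal projection onto the closure of the conditionally additive variables, and let $r=s-g$. For each coordinate $r_l$ and each $e\in\mathcal E$, the function $r_l-e$ has mean zero. So Lemma 4 gives
$$
\Big\|\mathsf P\sum_kr_l(X_k)\Big\|\le\sqrt t\,\|r_l-e\|+K(e)\sqrt b .
$$
Define
$$\omega(R)=\sum_{l=1}^p\inf_{e\in\mathcal E}\big(\|r_l-e\|+K(e)\sqrt R\big)^2.$$
By Lemma 1, $\omega(R)\to0$ as $R\downarrow0$. For finite alphabets $r_l\in\mathcal E$, so $\omega(R)\le CR$.

For a unit vector $v$, write $v^TS_t=F_1+F_2$ with $F_1=\sum_kv^Tg(X_k)$. Then $\mathsf PF_1=F_1$ and $E[F_1\,\mathsf PF_2]=E[F_1F_2]=0$. Functions of the view lie in the range of $\mathsf P$, so
$$
v^T\mathcal I_t^jv\le\|\mathsf P(F_1+F_2)\|^2=\|F_1\|^2+\|\mathsf PF_2\|^2\le t\,v^TJv+t\,\omega(b/t).\qquad∎
$$

**Proof of Theorem 6.** Fix $h$ and $e\in\mathcal E$. For $u\in[0,1]$ put
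$$P^{(u)}=\{1+(h^Tg_t+ue)/\sqrt t\}\,P_0 .$$
For large $t$, $P^{(u)}\ge P_0/2\ge(\epsilon_n/2)Q_n$ for all $u$ and $n$. For an event $D$ determined by the view,
$$
\frac d{du}E_{P^{(u)}}1_D=t^{-1/2}E_{P^{(u)}}\Big[1_D\sum_k\Big(e\,\frac{dP_0}{dP^{(u)}}\Big)(X_k)\Big].
$$
Multiplying (3.1) by $dP_0/dP^{(u)}$ gives $ac\,dQ_n/dP^{(u)}$. Lemma 4 with $P=P^{(u)}$ therefore bounds the derivative by $2K(e)\sqrt{b_t/t}$. So the laws of the view under $P^{(0)}=P'_{t,h}$ and under $P^{(1)}$ merge in total variation.

Since $g_t\to g$ in $L^2(P_0)$ and $|g_t|\le2t^{1/4}$, differentiability in quadratic mean gives
$$
t\int\Big(\sqrt{dP_{\theta_0+h/\sqrt t}}-\sqrt{dP^{(1)}}\Big)^2\to\tfrac14\|h^T(s-g)-e\|^2 .
$$
The square root of the left side bounds the total variation distance between the $t$-fold products. The upper limit in (4.1) is thus at most $\frac12\|h^T(s-g)-e\|$. By Lemma 1 this can be made arbitrarily small, which proves (4.1).

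If $Jh=0$ for some $h\neq0$, then $h^Tg=0$ and $P'_{t,h}=P_0$. By (4.1), the limit law of a regular estimator would be invariant under translation by $h$, which is impossible.

A Taylor expansion shows that the likelihood ratio $\Lambda'_t(h)$ of $t$ draws from $P'_{t,h}$ against $P_0$ satisfies
$$
\log\Lambda_t'(h)=h^TG_t-\tfrac12h^TJh+o_P(1),\qquad G_t\Rightarrow N(0,J).\tag{A.1}
$$
The Hájek–Le Cam theorems state that (a) and (b) hold in every sequence of experiments satisfying (A.1) with $J$ nonsingular (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). By (4.1), limit laws and limiting expectations of bounded losses are the same in the original model. This proves (a), and (b) for $\min(L,M)$. Let $M\to\infty$. ∎

**Proof of Proposition 7.** By Lemma 1, $g=\sum_ig^i$. Agent $i$ writes the coordinates of $\lfloor\sum_kg^i(X_k^i)\rfloor$ modulo $2t$. Let $\hat S$ be the representative in $[-t,t)^p$ of the sum of these messages, and let $S=\sum_kg(X_k)$.

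If $|S|_\infty<t-m$, then $|\hat S-S|_\infty\le m$. In all cases $|\hat S|_\infty\le|S|_\infty+m$. The variables $|S|^2/t$ are uniformly integrable, so
$$
E|\hat S-S|^2=o(t).\tag{A.2}
$$
For every square-integrable function $F$ of the view,
$$
v^T\mathcal I^j_tv\ge2E[F\,v^TS_t]-EF^2.\tag{A.3}
$$
Take $F=v^T\hat S$ and use $P_0gs^T=J$. This gives $\liminf_t v^T\mathcal I_t^jv/t\ge v^TJv$, and Theorem 5 gives the reverse bound.

By Le Cam's third lemma, $G_t\Rightarrow N(Jh,J)$ under $\theta_0+h/\sqrt t$. So $\theta_0+J^{-1}\hat S/t$ is regular with limit $N(0,J^{-1})$. ∎

### A.3 Proofs of Results in Sections 5 and 6

**Proof of Lemma 8.** (a) Let $\mu_0=\mu(\theta_0)$ and $\xi^\circ=t^{-1/2}\sum_k(T(X_k)-\mu_0)$. Without rounding,
$$\chi_t^j=m\sum_{k,i}[A_k\cdots A_{t-1}]_{ij}T^i(X^i_k).$$
The rounding errors add up to at most one in each coordinate. Hence, for every data set,
$$
|\xi-\xi^\circ|_\infty\le(m\Delta_t+1)/\sqrt t=O(t^{-1/6}).\tag{A.4}
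$$
In particular $|\xi|=O_P(\sqrt d)$. Also $\|\dot\mu\|=O(\sqrt d)$.

Let $\Sigma=\operatorname{Cov}(T)$ and $\Omega_0=(\Sigma+d^{-1}I)^{-1}$. The eigenvalues of $\Omega$ and $\Omega_0$ lie in $[1/(2d),d]$, and $\|\hat\Sigma-\Sigma\|=O_P(d/\sqrt n)$. So $\|\Omega-\Omega_0\|=O_P(d^3/\sqrt n)$. Every power of $d$ is $o(\sqrt n)$, so it suffices to prove (a) with $\Omega_0,\xi^\circ$ in place of $\Omega,\xi$.

The features lie in $\mathcal H$, so $\dot\mu=P_0Tg^T$. For $v\in\mathbb R^p$ consider
$$
\min_{w\in\mathbb R^d}\ \|v^Tg-w^T(T-\mu_0)\|^2+|w|^2/d .
$$
The minimizer is $w=\Omega_0\dot\mu v$, and the minimum is $v^TJv-v^T\dot\mu^T\Omega_0\dot\mu v$.

By Assumption 4(c), fixed finite combinations of centered features approximate $v^Tg$ arbitrarily well. The penalty of any fixed combination vanishes as $d\to\infty$, so the minimum tends to zero. Thus $\dot\mu^T\Omega_0\dot\mu\to J$, and $\dot\mu^T\Omega_0(T-\mu_0)\to g$ in $L^2(P_0)$. The latter gives $\dot\mu^T\Omega_0\xi^\circ-G_t\to0$ in $L^2$.

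(b) The kernels of the matrices $P_0[(\phi_1,\dots,\phi_q)^Tg^T]$ decrease with $q$. A vector $v$ in all of them has $v^Tg\perp\mathcal H_2$, so $v=0$ by Assumption 4(c). One of the matrices therefore has full column rank. Assumption 4(a) gives the bound near $\theta_0$, and Assumption 4(b) gives it elsewhere. ∎

**Proof of Theorem 9.** Put $\theta=\theta_0+h/\sqrt t$ and $z=\sqrt t(\mu(\theta)-\mu_0)$. By (5.2), the density of $h$ under $P_t^j$ is proportional to
$$
\pi(\theta)\exp\{z^T\Omega\xi-\tfrac12z^T\Omega z\}.\tag{A.5}
$$

On $|h|\le\log t$, Assumption 4(a) gives $z=\dot\mu h+O(\sqrt d\log^2t/\sqrt t)$. So (A.5) equals
$$\pi(\theta_0)\exp\{h^T\hat G_t-\tfrac12h^T\hat J_th\}\,(1+o_P(1))$$
uniformly on this region. Its integral there is bounded away from zero with probability tending to one.

On $|h|>\log t$, Lemma 8(b) gives $|z|\ge c_0\log t$. With probability tending to one, $8d^2|\xi|\le c_0\log t$. The exponent in (A.5) is then at most
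$$d|z||\xi|-\frac{|z|^2}{4d}\le-\frac{c_0^2\log^2t}{8d}.$$
The integral over this region is at most $t^{p/2}\exp\{-c_0^2\log^2t/(8d)\}$, which tends to zero.

The law of $h$ therefore merges with $N(\hat J_t^{-1}\hat G_t,\hat J_t^{-1})$, and by Lemma 8(a) with $N(J^{-1}G_t,J^{-1})$. The quantiles of $v^Th$ under the two laws differ by $o_P(1)$. By contiguity this remains true under $\theta_0+h_0/\sqrt t$, where $J^{-1}G_t-h_0\Rightarrow N(0,J^{-1})$. Regularity and coverage follow. ∎

**Proof of Theorem 10.** Since $p_{\theta_0}>0$, every $P_\theta$ is absolutely continuous with respect to $P_0$. Let $L_t(h)$ be the likelihood ratio of $W_t^j$ under $\theta_0+h/\sqrt t$ against $\theta_0$, set to zero outside $\Theta$. The Bayesian posterior density of $h$ is proportional to $L_t(h)\pi(\theta_0+h/\sqrt t)$.

For fixed $K$ define
$$
M_t(h)=\exp\{h^T\hat G_t-\tfrac12h^TJh\},\qquad D_t=\Big\{|\hat G_t|\le K,\ \max_{q\le d_0}|\xi_q|\le K\Big\}.
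$$
By hypothesis, both are determined by $W^j_t$.

*Fixed $h$.* By (4.1),
$$E\big|L_t(h)-E[\Lambda_t'(h)\mid W^j_t]\big|\to0.$$
By (A.1) and Lemma 8(a), $\Lambda'_t(h)-M_t(h)\to0$ in probability. The variables $\Lambda_t'(h)$ have mean one and converge in law to a variable with mean one, so they are uniformly integrable. The variable $M_t(h)$ is bounded on $D_t$. Hence $E[1_{D_t}|\Lambda_t'(h)-M_t(h)|]\to0$. Conditioning on $W_t^j$ and using Jensen's inequality gives
$$
E\big[1_{D_t}|L_t(h)-M_t(h)|\big]\to0.\tag{A.6}
$$

*Domination.* By Lemma 8(b), under $\theta_0+h/\sqrt t$ some $\xi_q^\circ$ with $q\le d_0$ has mean at least $c_0\min(|h|,\sqrt t)$ in absolute value. On $D_t$, (A.4) gives $|\xi^\circ_q|\le K+1$ for large $t$. Hoeffding's inequality then yields a constant $C_K$ such that, for all $h$,
$$
E[1_{D_t}L_t(h)]\le C_K\exp\{-c_0^2\min(|h|^2,t)/2\}.\tag{A.7}
$$
Also $1_{D_t}M_t(h)\le\exp\{K|h|-\frac12h^TJh\}$.

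*Integration.* Choose $\epsilon\le1$ so that $\pi$ is bounded within distance $\epsilon$ of $\theta_0$. On $|h|\le\epsilon\sqrt t$, apply (A.6) and dominated convergence. On $|h|>\epsilon\sqrt t$, (A.7) bounds the contribution of $L_t$ by $C_Kt^{p/2}e^{-c_0^2\epsilon^2t/2}$, and the contribution of $M_t$ also vanishes. Therefore
$$
E\Big[1_{D_t}\int\big|L_t(h)\pi(\theta_0+h/\sqrt t)-M_t(h)\pi(\theta_0)\big|\,dh\Big]\to0 .
$$

Since $\int M_t\ge\int e^{-h^TJh/2}dh>0$, normalizing preserves this convergence. Moreover $\liminf_tP_0(D_t)\to1$ as $K\to\infty$. So the Bayesian posterior of $h$ merges with $N(J^{-1}\hat G_t,J^{-1})$. Lemma 8(a) and Theorem 9 complete the proof. ∎

### A.4 Proofs of Results in Section 7

**Proof of Proposition 11.** By martingale convergence, there are quantizers with a finite number $\beta$ of bits per agent such that
$$\tilde s=E[v^Ts\mid\text{quantized }X]$$
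satisfies $\|\tilde s\|^2>v^TJv$.

The agents write their quantized observations for the first $t_1=\lfloor Rt/(2m\beta)\rfloor$ rounds. They apply the protocol of Proposition 7 to the remaining rounds, obtaining $\hat S$. For large $t$ this takes at most $Rt$ bits. Taking $F=\sum_{k\le t_1}\tilde s(X_k)+v^T\hat S$ in (A.3) gives
$$v^T\mathcal I^j_tv\ge t_1\|\tilde s\|^2+(t-t_1)v^TJv-o(t).\qquad∎$$

**Proof of Theorem 12.** Let $Z_k=X_k-\eta(\theta_0)$. The score is $s=g+\sum_{i<l}\gamma_{il}z^iz^l$, so $V=J+\sum_{i<l}\gamma_{il}\gamma_{il}^T$.

*Upper bound.* Given $U$ and the other agents' data, the transcript is determined by the bits that agent $i$ writes, and these strings form a prefix-free set. By independence,
$$\mathsf I(Z^i;Y\mid U)\le\mathsf I(Z^i;Y\mid U,Z^{-i})\le tR_i.$$
Apply Lemma 3 given $U$, with $N=t$, and use Jensen's inequality. This gives $ED_{il}^2\ge t\,4^{-R_i-R_l}$.

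The variable $v^TS_t-\sum_{i<l}(v^T\gamma_{il})D_{il}$ is conditionally additive. By Lemma 3(a), it equals $\mathsf P\,v^TS_t$. Hence
$$
v^T\mathcal I^j_tv\le t\,v^TVv-\sum_{i<l}(v^T\gamma_{il})^2\,ED_{il}^2,
$$
which gives the stated bound.

*Attainment.* Decompose $Z^i_k=u^i_k+\varepsilon^i_k$ into independent centered Gaussians with $\operatorname{Var}\varepsilon_k^i=4^{-R_i}$. Then $\mathsf I(Z^i;u^i)=tR_i$.

We use the strong functional representation lemma (Li and El Gamal, 2018, Theorem 1). For any pair $(Z,u)$ with mutual information $\iota<\infty$, there is a variable $U$ independent of $Z$ such that $u$ is a function of $(Z,U)$ and the entropy of $u$ given $U$ is at most $\iota+\log_2(\iota+1)+4$. With independent such variables for the agents, agent $i$ can publish $u^i$ in $tR_i+O(\log t)$ expected bits.

Once all the $u^i$ are public,
$$\tilde g_k=s(X_k)-\sum_{i<l}\gamma_{il}\varepsilon^i_k\varepsilon^l_k$$
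is a sum of terms each known to one agent. It is orthogonal to the products $\varepsilon_k^i\varepsilon_k^l$, so
$$E[\tilde g_k\,s(X_k)^T]=E[\tilde g_k\tilde g_k^T]=V-\sum_{i<l}4^{-R_i-R_l}\gamma_{il}\gamma_{il}^T .$$
The modular protocol computes $\sum_k\tilde g_k$ to the accuracy (A.2) with $O(\log t)$ further bits. Then (A.3) and the upper bound give the limit. ∎

### A.5 Proofs of Results in Section 8

**Proof of Proposition 13.** The score of a covariance perturbation $M$ is $\frac12\sum_{i,l}M_{il}\,\partial_i\partial_lp_{\theta_0}/p_{\theta_0}$. Let $w=(\Gamma\circ\Gamma)^{-1}\dot\sigma$, which exists by the Schur product theorem. Then $M=\dot\Gamma-\Gamma\operatorname{diag}(w)\Gamma$ has zero diagonal, and
$$
s=\Big[\dot\eta^T\Gamma^{-1}(x-\eta)+\tfrac12\sum_iw_i\{(x^i-\eta^i)^2-\Gamma_{ii}\}\Big]+\sum_{i<l}M_{il}\frac{\partial_i\partial_lp_{\theta_0}}{p_{\theta_0}}.
$$
The bracket lies in $\mathcal H_2$ and has the stated variance. It remains to show that the last sum is orthogonal to $\mathcal H$.

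Write $X=X^\circ+\sqrt\lambda Z$, where $Z\sim N(0,I_m)$ is independent of $X^\circ$ and $\lambda$ is the smallest eigenvalue of $\Gamma$. Gaussian integration by parts gives
$$E[Z^iZ^l\mid X]=\lambda\,\partial_i\partial_lp_{\theta_0}/p_{\theta_0}\qquad(i\neq l).$$
For $f\in\mathcal H$, the variable $f(X)$ is additive in $Z$ given $X^\circ$. Hence $E[f(X)Z^iZ^l]=0$. ∎

**Proof of Proposition 14.** Let $N=2^n-1$ with probability $2^{-n-1}$ for $n\ge0$, and let $B$ be an independent fair bit. Then $B(2N+1)$ has the law of $N$. So the vectors
$$
(N,\ N,\ -2N)\qquad\text{and}\qquad\big(B(2N+1),\ (1-B)(2N+1),\ -2N\big)
$$
have the same marginals, while their coordinates add up to $0$ and $1$ respectively.

Choose the second vector with probability $\theta$ and the first otherwise, and add independent $N(0,I_3)$ noise. The marginals do not depend on $\theta$. The density is positive and continuous. It is affine in $\theta$ with locally bounded score, so Assumption 1 holds.

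The function $f=x^1+x^2+x^3$ lies in $\mathcal H$, with mean $\theta$ and variance $3+\theta(1-\theta)\le13/4$. Thus $P_0[fg]=P_0[fs]=1$, and Cauchy–Schwarz gives $J\ge4/13$. ∎
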